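\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[sort&compress,comma,square,numbers]{natbib}

\newtheorem{Def}{Definition}[section]
\newtheorem{Lemma}[Def]{Lemma}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Theo}[Def]{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\sffamily\bfseries A folk theorem for reactive strategies in repeated additive games with perception errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
A reactive-$n$ strategy responds to what a player has seen of the co-players in the last $n$ rounds. It has no record of the player's own actions and no clock. We ask what such strategies can sustain in repeated additive games when actions are privately misperceived. We assume that errors are independent, that every signal is possible after every action, and that signals identify actions statistically. Errors need not be rare. We prove that, for any number of players, every feasible payoff that all players strictly prefer to the one-shot equilibrium is approximated, as $n$ grows, by exact Nash equilibria in reactive-$n$ strategies. This holds without discounting and for discount factors sufficiently close to one. Our equilibria are \emph{supporting}: the action sequences that a strategy can produce are all best responses. For undiscounted two-player games, including games with punishment, we give a necessary and a sufficient condition for the limit payoffs of supporting equilibria, which differ only in the strictness of their inequalities. If the game is also symmetric, with a unique and costly efficient action, the smallest efficiency loss of a supporting equilibrium has exact order $(n\log n)^{-1/2}$. In such games, every reactive-$n$ equilibrium loses at least order $n^{-3/2}(\log n)^{-1/2}$.\\

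\noindent\textbf{keywords:} repeated games, reactive strategies, additive games, private monitoring, folk theorem

\section{Introduction}

Models of direct reciprocity often assume that individuals follow one fixed rule, which they apply in every round to the last $n$ actions they have seen their co-players take. Such rules are called \emph{reactive-$n$} strategies~\cite{NS,GANH}. Which outcomes can they sustain in equilibrium, and what is gained by a longer memory?

Lesigang, Hilbe and Glynatsi~\cite{LHG} describe all symmetric equilibria for $n=1$ in additive two-player games with perfect observation. Each equilibrium uses some set $S$ of actions against itself, and every co-player who stays within $S$ earns the best response payoff. They call these equilibria $S$-supporting, and ask whether the payoff representation behind their result extends to richer strategies. The equilibria that prevail in their simulations use a single action. All other responses are threats that are never carried out.

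Perception errors destroy such equilibria. If any action can be mistaken for any other, every threat is carried out from time to time, and must then be optimal for the player who executes it. Moreover, players do not know what their co-players have seen. One remedy is to make players indifferent between their actions in every round, as equalizers and belief-free equilibria do~\cite{Pic,EV,EHO}. In the donation game, however, equalizers lose a fixed share of the gains from cooperation, and they cease to exist when errors are frequent. A longer memory does not change this (Proposition~\ref{prop:equalizer}).

Efficiency is known to be attainable with more powerful strategies. Building on Radner's review strategies~\cite{Rad}, Matsushima~\cite{Mat} and Yamamoto~\cite{Yam} prove folk theorems for prisoner's dilemmas with independent errors, and Sugaya~\cite{Sug} treats general games and correlated signals. In these constructions, players divide time into blocks according to a common calendar, and each player remembers which plan they have chosen for the current block. A reactive player can do neither. Folk theorems with bounded recall are available when monitoring is perfect, almost perfect or almost public~\cite{BCS,MO,HO}. For private errors of a fixed size, Kandori~\cite{Kan} and Phelan and Skrzypacz~\cite{PS} give methods to verify particular simple equilibria. To our knowledge, it was open whether reactive strategies can approach full cooperation under such errors, even in the donation game.

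In this paper we show that they can. In additive games with any number of players and independent, informative errors, reactive strategies approximate every feasible payoff that all players strictly prefer to the one-shot equilibrium (Theorem~\ref{thm:folk}). The equilibria are exact, and deviations are unrestricted. The idea is to keep the indifference property of~\cite{LHG}, but to replace the set $S$ of actions by a sparse set of action \emph{sequences}. We call equilibria with this property supporting.

We then turn to two players. We determine which payoffs supporting equilibria can reach when punishment is available (Theorem~\ref{thm:two}). For symmetric games with a unique and costly efficient action, we show that their smallest efficiency loss has order $(n\log n)^{-1/2}$. A weaker polynomial lower bound holds for all reactive equilibria (Theorem~\ref{thm:rate}).

\section{Model}

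\subsection{Game setup}

There are $N\geq2$ players. Player $i$ has a finite set $A_i$ of at least two actions. The stage game is additive, so that payoffs can be written as
\begin{equation}
g_i(a)=\sum_{j\neq i}b_{ji}(a_j)-c_i(a_i).
\end{equation}
We fix an action $d_i$ that minimises $c_i$. After subtracting constants, we may assume that $c_i(d_i)=0$ and $b_{ij}(d_i)=0$. Then $c_i\geq0$, and $d$ is an equilibrium of the one-shot game with payoff zero. Benefits may be negative. We identify actions with unit vectors and extend $b_{ji}$ and $c_i$ linearly. By additivity, the feasible payoffs are the vectors $g(\beta)$, where $\beta$ is a profile of mixed actions.

When player $i$ chooses $a$, each co-player privately receives a signal $y$ from a finite set $Y_i$ with probability $Q_i(a,y)$. Throughout the paper we make the following assumptions.
\begin{enumerate}
\item Signals are drawn independently across observers, observed players and rounds.
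\item All entries of $Q_i$ are positive.
\item The rows of $Q_i$ are linearly independent.
\end{enumerate}
For example, each of two actions may be mistaken for the other with any probability $\varepsilon\in(0,1/2)$. Players observe only their own actions and the signals they receive.

Let $A_{-j}$ and $Y_{-j}$ be the sets of action profiles and signal profiles of $j$'s co-players. By the third assumption, every real function on $A_{-j}$ has an \emph{unbiased estimate}, that is, a function on $Y_{-j}$ whose expectation equals the given function at every action profile.

A \emph{reactive-$n$} strategy of player $j$ is a map $p_j\colon Y_{-j}^n\to\Delta(A_j)$. In every round it is applied to the last $n$ signals. Before the first round, the memory is filled with fictitious signals, which may be drawn privately at random. A reactive-$n$ strategy is also reactive-$n'$ for all $n'>n$.

\subsection{Calculation of payoffs}

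Unless we mention discounting, the payoff of player $i$ is
\begin{equation}
\pi_i=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\,g_i(a^t).
\end{equation}
If all players are reactive, the game is a finite Markov chain and the limit exists. In general, every sequence of horizons has a subsequence along which the time-averaged law of any fixed number of consecutive action profiles converges. It suffices to bound payoffs along such subsequences. We write $\av f$ for the resulting long-run expected average of a function $f$ of consecutive action profiles. Shifting $f$ in time does not change $\av f$. If $\alpha_j$ denotes the long-run action frequencies of player $j$, the average payoff of player $i$ is $g_i(\alpha)$.

For a fixed word $x$ of action profiles, let $\E_x$ denote the expectation when signals are drawn independently for $x$. In actual play, later actions depend on earlier errors, so $\E_x$ is not the conditional expectation given the actions. We avoid this difficulty by letting players respond late. A reactive-$2m$ strategy is \emph{delayed} if it depends only on the older $m$ signals.

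\begin{Lemma}\label{lem:delay}
Let player $j$ use a delayed strategy $p_j$, and let the co-players use arbitrary strategies. For $t>2m$, let $x$ be the random word of their actions in rounds $t-2m,\dots,t-m-1$. Then the law of $j$'s action in round $t$ is the expectation of $\E_x\,p_j$ over $x$.
\end{Lemma}

\noindent
Thus only the law of the co-players' action sequence matters. This plays the role of the reduction to unconditional strategies in~\cite{LHG}. All lemmas are proved in the \textbf{Appendix}.

\subsection{Nash equilibria and supporting equilibria}

A profile of reactive strategies is a \emph{Nash equilibrium} if no player gains from any deviation. Deviations may use the round number and the player's entire history of actions and signals.

Let $X_i$ be the set of two-sided action sequences that $p_i$ can produce. That is, $x\in X_i$ if there is a two-sided signal sequence $y$ such that $p_i(y_{t-n},\dots,y_{t-1})$ gives positive probability to $x_t$ for all $t$. The set $X_i$ is compact and shift-invariant. An \emph{unconditional strategy} draws a stationary random sequence of actions before the game and follows it regardless of all signals.

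\begin{Def}
A Nash equilibrium in reactive strategies is \emph{supporting} if, for each player $i$, every unconditional strategy with values in $X_i$ is a best response.
\end{Def}

\section{Results}

\subsection{A folk theorem for reactive strategies}

\begin{Theo}\label{thm:folk}
Let $v$ be a feasible payoff of an additive game with $v_i>0$ for all $i$, and let $\epsilon>0$.
\begin{enumerate}
\item For all sufficiently large $n$, there is a supporting Nash equilibrium in reactive-$n$ strategies whose payoff is within $\epsilon$ of $v$.
\item For each such $n$, the same payoff is attained by a reactive-$n$ Nash equilibrium of the discounted game, for every discount factor sufficiently close to one.
\end{enumerate}
\end{Theo}

\noindent
Suppose that all benefits are non-negative, as in donation games and linear public goods games, and that some $v$ as in the theorem exists. Then every minmax payoff is zero. The sets of reactive-$n$ equilibrium payoffs therefore converge to the whole set of feasible and individually rational payoffs. In the limit, these players achieve everything that unrestricted players achieve without errors.\\

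\noindent\textit{Proof.}
The proof has four steps. Players first extract random numbers from their own perception errors. They use these numbers to organise their play into long episodes, so that they produce only few action sequences. Because there are few sequences, small errors in their responses can be removed exactly. Finally, we choose responses that make everyone indifferent.

The construction depends on a large integer $L$. Constants in $O(\cdot)$ do not depend on $L$, on the word $x$, or on the strategy of a deviating player. A quantity is \emph{negligible} if it is $O(e^{-\gamma L})$ for some constant $\gamma>0$. By Hoeffding's inequality~\cite{Hoe}, an average of at least $L$ independent, uniformly bounded variables differs from its mean by more than a given constant only with negligible probability.

\paragraph{Step 1: Random numbers that can be remembered.}
A reactive player forgets the outcome of a coin toss at once. A function of past signals, in contrast, can be recomputed in later rounds. Linear codes are a standard way to turn biased bits into nearly fair ones~\cite{Lac}. We need a version that is invariant under time shifts. Fix a non-constant map $\chi\colon Y_{-j}\to\{0,1\}$.

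\begin{Lemma}\label{lem:bits}
For every sufficiently large integer $C$ and every $\ell\geq1$, there is $h\in\{0,1\}^{C\ell}$ such that the bits
\[
\omega_t=\sum_{s=0}^{C\ell-1}h_s\,\chi(y_{t-s})\pmod 2
\]
have the following property. If signals are drawn independently for any fixed action sequence, then any $\ell$ consecutive bits are within total variation distance $2^{-\ell}$ of independent fair bits. This remains true conditionally on the signals of any set of at most $\ell$ rounds.
\end{Lemma}

\paragraph{Step 2: Episodes without a clock.}
Player $j$ is given a default action $e$ and two \emph{plans} $u^0,u^1$. These are periodic action sequences, independent of $L$, with action frequencies $\beta^0,\beta^1$. We replace the first entry $u^1_0$ of plan $1$ by the uniform distribution on $A_j$, and call it the \emph{free move}. The player is also given a \emph{rule} $r\colon Y_{-j}^{3L}\to[1/L,1]$. We fix an integer $R\geq1$, and use the same values
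\[
H=3RL,\qquad \ell=2H+3L,\qquad m=(C+2)\ell
\]
for all players. Note that $m$ is a constant multiple of $L$.

Episodes begin at markers, a device from symbolic dynamics~\cite{Kri}. Round $s$ is a \emph{candidate} if the $\lceil\log_2(2L)\rceil$ bits ending with $\omega_s$ read $0\cdots01$. It is a \emph{mark} if it is a candidate and none of the preceding $L$ rounds is. Let $\xi_s\in[0,1)$ be the number whose binary digits are the $L$ bits with indices in $(s-H-3L,\,s-H-2L]$. A mark $s$ selects plan $1$ if $\xi_s$ is smaller than the value of $r$ on the $3L$ signals ending in round $s-(C+1)\ell$. Otherwise it selects plan $0$.

In round $t$, the player looks for the latest mark $s$ in $(t-H,t]$. If there is none, the player chooses $e$. If $s$ selects plan $\sigma$, the player chooses $u^\sigma_{t-s}$.

This decision uses only the $\ell$ bits ending with $\omega_t$, which depend on the signals in $(t-(C+1)\ell,t]$. The rule is evaluated on the disjoint set of signals in $(t-m,\,t-(C+1)\ell]$. Finally, we replace each $y_t$ in this description by $y_{t-m-1}$. The result is a delayed reactive-$2m$ strategy, which we call \emph{episodic}.

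Let $W_j\subseteq A_j^m$ be the set of words that this strategy can produce, and let $W_{-j}=\prod_{k\neq j}W_k$. A \emph{block} is a word of length $3L$. It is \emph{producible} by $j$ if it occurs in a word of $W_j$. For independent fair bits, let $w_l$ be the probability that the latest mark is $t-l$. Put
\[
\rho=1-\sum_{l=0}^{H-1}w_l,\qquad \bar\beta^\sigma=\rho e+\sum_{l=0}^{H-1}w_lu^\sigma_l .
\]
These quantities do not depend on the rule. For a word $x\in A_{-j}^m$, let $x^{(l)}$ be the block on whose signals the rule is evaluated when the latest mark is $t-l$.

\begin{Lemma}\label{lem:episodes}
An episodic strategy $p$ satisfies $|W_j|\leq L^{O(1)}$, $\rho\leq(7/8)^R$ and $w_0\geq1/(8L)$. Moreover, $\bar\beta^\sigma=\rho e+(1-\rho)\beta^\sigma+O(1/L)$, and
\begin{equation}\label{eq:ideal}
\E_x\,p=\rho e+\sum_{l=0}^{H-1}w_l\Big[u^0_l+(\E_{x^{(l)}}r)\,(u^1_l-u^0_l)\Big]+O(2^{-L}).
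\end{equation}
\end{Lemma}

\paragraph{Step 3: Exact responses.}
Even a negligible error would make a co-player strictly prefer some producible sequences to others. The next lemma is the key to exact equilibria. It shows that on any polynomial number of words, negligible errors can be removed through the free move.

\begin{Lemma}\label{lem:correct}
Let $p$ be an episodic strategy of player $j$, and let $W\subseteq A_{-j}^m$ satisfy $|W|\leq L^{O(1)}$. For $x\in W$, let $z(x)\in\R^{A_j}$ have coordinates that sum to zero, and let $\|z(x)\|_\infty\leq\zeta$ for a negligible $\zeta$. For large $L$, the probabilities of the free move can be changed, while remaining positive, so that the resulting delayed strategy $p'$ satisfies
\[
\E_x\,p'-\E_x\,p=z(x)\quad\text{for }x\in W,\qquad
\|\E_x\,p'-\E_x\,p\|_\infty\leq\zeta/L\quad\text{for }x\notin W.
\]
\end{Lemma}

\noindent
The correction does not change $W_j$, so all players can be corrected simultaneously. We also use it to add a small bonus when the co-players' word lies in $W_{-j}$. The bonus will outweigh the errors that remain on all other words.

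\begin{Prop}\label{prop:implement}
Let each player $j$ have an episodic strategy with rule $r_j$. Let $f_j$ be a function on blocks such that $\E_x\,r_j-f_j(x)$ is negligible, and let $\mu_j=O(1)$. There is a negligible $\zeta>0$ such that, for large $L$, the free moves can be changed to achieve the following. Whatever the co-players do, the action frequencies of player $j$ are
\begin{equation}\label{eq:freq}
\alpha_j=\bar\beta_j^0+\big(\av{f_j}+\zeta\mu_j(1-\nu_j)\big)\big(\bar\beta_j^1-\bar\beta_j^0\big)+O(\zeta\nu_j/L),
\end{equation}
where $\nu_j$ is the long-run frequency with which the co-players' words of length $m$ lie outside $W_{-j}$.
\end{Prop}

\begin{proof}
Choose $\zeta=e^{-\gamma L}$ with $\gamma>0$ so small that $2^{-L}$ and all $\E_x\,r_j-f_j(x)$ are $O(\zeta^2)$. Using the plans and the default of player $j$, define
\begin{equation}\label{eq:target}
F_j(x)=\rho e+\sum_{l=0}^{H-1}w_l\Big[u^0_l+\big(f_j(x^{(l)})+\zeta\mu_j\one_{x\in W_{-j}}\big)(u^1_l-u^0_l)\Big].
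\end{equation}
By~\eqref{eq:ideal}, the vector $F_j(x)-\E_x\,p_j$ is $O(\zeta)$ on $W_{-j}$ and $O(\zeta^2)$ elsewhere. Its coordinates sum to zero. Lemma~\ref{lem:correct} yields a strategy $p_j'$ with $\E_x\,p_j'=F_j(x)$ on $W_{-j}$, and $\E_x\,p_j'=F_j(x)+O(\zeta/L)$ elsewhere. We average over time using Lemma~\ref{lem:delay}. Each term $f_j(x^{(l)})$ has average $\av{f_j}$, which gives~\eqref{eq:freq}.
\end{proof}

\paragraph{Step 4: Reimbursing costs.}
Players estimate the costs that their co-players have paid, up to a cap. Suppose that player $k$ has default $d_k$ and that both plans have mean cost at most $\kappa_k$. Fix $\tau>0$. Take an unbiased estimate of $c_k$ from the signal about $k$, average it over $3L$ rounds, and truncate the result to $[-\tau,\kappa_k+\tau]$. Call this function $Z_k$. All observers use the same function, each on their own signals. If $\bar c_k(x)$ is the mean cost of $k$ in the block $x$, then
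\begin{equation}\label{eq:cost}
\E_xZ_k=\bar c_k(x)-G_k(x)+\text{negligible},
\end{equation}
where $G_k\geq0$ depends only on $k$'s actions and vanishes if $\bar c_k(x)\leq\kappa_k+\tau/2$. Indeed, the lower truncation has a negligible effect because $\bar c_k\geq0$. The upper truncation can only lower the mean, and has a negligible effect under the stated condition. A producible block consists of $O(1)$ pieces of plans and default stretches, so its mean cost is at most $\kappa_k+O(1/L)$. Hence $G_k$ vanishes on producible blocks.

Now let $v=g(\beta)$. By continuity, we may assume that $\beta$ has rational entries. Player $j$ gets the default $d_j$, the constant plan $u^0=(d_j,d_j,\dots)$, and a plan $u^1$ with frequencies $\beta_j$. We take $\kappa_j=c_j(\beta_j)$. Then $\bar\beta^0_j=d_j$, and
\[
C_j:=c_j(\bar\beta_j^1)=(1-\rho)\kappa_j+O(1/L),\qquad
\bar v_j:=g_j(\bar\beta^1)=(1-\rho)v_j+O(1/L).
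\]
Fix $s\in(0,1)$ and define the rules
\begin{equation}
r_j=\frac1{D_j}\Big(s+\sum_{k\neq j}\frac{Z_k}{\bar v_k}\Big),\qquad\text{where}\quad D_j=1+\sum_{k\neq j}\frac{C_k}{\bar v_k}.
\end{equation}
We have $-\tau\leq Z_k\leq C_k+\tau+\rho\kappa_k+O(1/L)$. Thus, if $\tau$ is small and $R$ is large, $r_j$ takes values in $[1/L,1]$ for all large $L$. We apply Proposition~\ref{prop:implement} with $\mu_j=1/D_j$, where $f_j$ is obtained from $r_j$ by replacing each $Z_k$ by $\bar c_k-G_k$.

Let player $i$ use an arbitrary strategy while all others conform. For each $j\neq i$, the frequency $\nu_j$ equals the frequency $\nu$ with which $i$'s words lie outside $W_i$. Put $s_j=\av{f_j}+\zeta\mu_j(1-\nu)$. Equation~\eqref{eq:freq} gives
\[
c_j(\alpha_j)=s_jC_j+O(\zeta\nu/L),\qquad b_{ji}(\alpha_j)=s_j\,b_{ji}(\bar\beta^1_j)+O(\zeta\nu/L).
\]
Since $\av{G_k}=0$ for $k\neq i$, the numbers $s_j$ satisfy
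\[
D_js_j-\sum_{k\neq i,j}\frac{C_k}{\bar v_k}s_k=s+\zeta(1-\nu)+\frac{c_i(\alpha_i)-\av{G_i}}{\bar v_i}+O(\zeta\nu/L).
\]
The matrix of this system has non-positive off-diagonal entries, and all its row sums equal $1+C_i/\bar v_i\geq1$. Its inverse therefore has maximum norm at most one, and
\[
s_j=\frac{\big(s+\zeta(1-\nu)\big)\bar v_i+c_i(\alpha_i)-\av{G_i}}{\bar v_i+C_i}+O(\zeta\nu/L)\qquad\text{for all }j\neq i.
\]
Because $\sum_{j\neq i}b_{ji}(\bar\beta_j^1)=\bar v_i+C_i$, the average payoff of player $i$ is
\begin{equation}\label{eq:payoff}
g_i(\alpha)=(s+\zeta)\bar v_i-\av{G_i}-\zeta\nu\big(\bar v_i+O(1/L)\big).
\end{equation}
For large $L$, this is at most $(s+\zeta)\bar v_i$. Equality holds whenever $i$ uses only words in $W_i$, in particular if $i$ conforms. The profile is therefore a supporting equilibrium. Its payoff is within $\epsilon$ of $v$ if $s$ is close to one and $R$ and $L$ are large. This proves the first claim. The second requires a small change in~\eqref{eq:target}, which we give in the Appendix.\qed

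\subsection{Payoffs of supporting equilibria}

If some actions harm the co-player, payoffs below zero can be individually rational. For two players, we can say how far supporting equilibria reach. We write $j$ for the co-player of $i$, and $b_j$ for $b_{ji}$.

\begin{Theo}\label{thm:two}
For an additive two-player game and a vector $v$, consider the inequalities
\begin{equation}\label{eq:budget}
b_j(\beta_j^0)\;\leq\; v_i\;\leq\; b_j(\beta_j^1)-\max\{c_i(\beta_i^0),c_i(\beta_i^1)\},\qquad i=1,2,
\end{equation}
in the mixed actions $\beta_1^0,\beta_1^1,\beta_2^0,\beta_2^1$.
\begin{enumerate}
\item If $v$ is the payoff of a supporting reactive-$n$ equilibrium for some $n$, then~\eqref{eq:budget} has a solution.
\item If~\eqref{eq:budget} has a solution with strict inequalities, then there are supporting reactive-$n$ equilibria whose payoffs converge to $v$ as $n\to\infty$.
\end{enumerate}
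\end{Theo}

\noindent
Thus a player can threaten only those punishments whose cost the co-player is able to reimburse on top of the equilibrium payoff.

\begin{proof}
For the first claim, let $\kappa_i$ be the largest mean cost of an unconditional strategy with values in $X_i$. The maximum exists by compactness. The response of $p_j$ to an unconditional strategy is, apart from the first $n$ rounds, a stationary sequence in $X_j$. Its mean cost is therefore at most $\kappa_j$. Let $\beta^1_j$ be the action frequencies of the response to the costliest strategy of $i$. As this strategy is a best response,
\begin{equation}\label{eq:costliest}
v_i=b_j(\beta_j^1)-\kappa_i,\qquad c_j(\beta_j^1)\leq\kappa_j.
\end{equation}
Let $\beta_j^0$ be the action frequencies of the response to always playing $d_i$. Then $b_j(\beta_j^0)\leq v_i$ and $c_j(\beta_j^0)\leq\kappa_j$. Together these relations give~\eqref{eq:budget}.

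For the second claim, we may assume that the solution is rational. Let $\kappa_i$ now be the maximum in~\eqref{eq:budget}. Give player $j$ the default $d_j$ and plans with frequencies $\beta_j^0,\beta_j^1$, and put $B_j^\sigma=b_j(\bar\beta_j^\sigma)$. For small $\tau$ and large $R$ and $L$, we have $B_j^0+2\tau\leq v_i\leq B_j^1-\kappa_i-\tau$. Hence
\[
r_j=\frac{v_i+Z_i-B_j^0}{B_j^1-B_j^0}
\]
takes values in $[1/L,1]$. By~\eqref{eq:cost} and Proposition~\ref{prop:implement} with $\mu_j=1$, any strategy of player $i$ earns
\[
v_i-\av{G_i}+\zeta(1-\nu_j)(B_j^1-B_j^0)+O(\zeta\nu_j/L).
\]
Since $B_j^1-B_j^0\geq3\tau$, for large $L$ this is at most $v_i+\zeta(B_j^1-B_j^0)$. Equality holds if $i$ uses only words in $W_i$.
\end{proof}

\subsection{The cost of bounded memory}

We next ask how fast efficiency is approached. Consider a symmetric two-player game, in which both players have the same $A$, $b$, $c$ and $Q$. Let $v^*=\max_a\,(b(a)-c(a))$. The \emph{loss} of an equilibrium is $v^*-(\pi_1+\pi_2)/2$.

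\begin{Theo}\label{thm:rate}
In a symmetric additive two-player game, suppose that $b-c$ has a unique maximiser $a^*$ and that $\kappa:=c(a^*)>0$. There is a constant $K$ such that, for all sufficiently large $n$,
\begin{enumerate}
\item some symmetric supporting reactive-$n$ equilibrium has loss at most $K/\sqrt{n\log n}$,
\item every supporting reactive-$n$ equilibrium has loss at least $1/(K\sqrt{n\log n})$,
\item every reactive-$n$ equilibrium has loss at least $1/(Kn\sqrt{n\log n})$.
\end{enumerate}
\end{Theo}

\noindent
For the upper bound, a linear reimbursement is too wasteful. Instead, players punish rarely, and only on strong evidence. Pooling signals in this way goes back to Abreu, Milgrom and Pearce~\cite{AMP}. Sugaya and Wolitzky~\cite{SW} obtain a related logarithmic factor for convergence in the discount factor. The additional difficulty here is that the test slides over the co-player's own punishment episodes, which must not be penalised by more than the costs they save. The next lemma resolves this. We call a block \emph{regular} if it is producible, under some rule, with default $a^*$ and the constant plans $u^0=(a^*,a^*,\dots)$ and $u^1=(d,d,\dots)$.

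\begin{Lemma}\label{lem:penalty}
Fix $0<\tau\leq\kappa/8$. For large $L$, there are a function $P\colon Y^{3L}\to[0,\kappa+3\tau]$ and a number $\lambda=O((L\log L)^{-1/2})$ such that
\[
\E_xP=\lambda+M(x)+G(x)+\text{\rm negligible}.
\]
Here $G\geq0$ vanishes on regular blocks, and $\av M=\kappa-c(\alpha)$ whenever the observed player has action frequencies $\alpha$.
\end{Lemma}

\noindent
For the lower bounds, we use that a rare response cannot be very sensitive to rare deviations. This is a variant of the level-one inequality for Boolean functions~\cite{OD}.

\begin{Lemma}\label{lem:sensitive}
Let $\eta=(n\log n)^{-1/2}$ and $f\colon Y^n\to[0,1]$. Let $x$ be a random word, and obtain $x'$ by replacing each action independently by $d$ with probability $\eta$. Suppose that $n$ is large and that $\E[\E_xf]\leq\epsilon\eta$ for some $\epsilon\leq1$. Then $\E[\E_{x'}f]\leq K'\sqrt\epsilon\,\eta$, where $K'$ depends only on $Q$.
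\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For the first claim, both players use the default and plans above. Put
\[
B=b(\bar\beta^0)-b(\bar\beta^1)=(1-\rho)b(a^*)+O(1/L).
\]
Since $a^*\neq d$, we have $b(a^*)>\kappa$. We can thus fix $\tau\leq\kappa/8$ and $R$ such that $B\geq\kappa+4\tau$ for large $L$. Apply Proposition~\ref{prop:implement}, identically for both players, with
\[
r=\frac1L+\frac PB,\qquad f=\frac1L+\frac{\lambda+M+G}{B},\qquad \mu=-1.
\]
Against the resulting strategy, any co-player earns
\[
v^*-\lambda-B/L-\av G+B\zeta(1-\nu)+O(\zeta\nu/L).
\]
For large $L$ this is at most $v^*-\lambda-B/L+B\zeta$, with equality if the co-player uses only producible words. We obtain a symmetric supporting equilibrium with loss $O((L\log L)^{-1/2})$. The largest $L$ with $2m\leq n$ is of order $n$, which proves the claim.

For the other claims, let $f$ now denote the probability that $p_2$ chooses an action other than $a^*$, as a function of the signals. Let $\epsilon>0$ be a small constant. The constants in $O(\cdot)$ below depend only on the game and on $Q$. As $a^*$ is the unique maximiser, every mixed action $\beta$ satisfies
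\begin{equation}\label{eq:gap}
1-\beta(a^*)=O\big(v^*-b(\beta)+c(\beta)\big).
\end{equation}

Suppose that a supporting equilibrium has loss at most $\epsilon\eta$. Summing~\eqref{eq:costliest} over the players gives $\sum_j\big(b(\beta_j^1)-c(\beta_j^1)\big)\geq2v^*-2\epsilon\eta$. By~\eqref{eq:gap}, each $\beta^1_j$ puts weight $O(\epsilon\eta)$ on actions other than $a^*$. Let $x$ be the costliest unconditional strategy with values in $X_1$. It has mean cost $\kappa_1\geq c(\beta_1^1)\geq\kappa/2$, and $\E[\E_xf]=1-\beta^1_2(a^*)=O(\epsilon\eta)$. Playing $x'$ instead of $x$ saves at least $\eta\kappa/2$ in costs. By Lemma~\ref{lem:sensitive}, it changes the benefit received by $O(\sqrt\epsilon\,\eta)$. For small $\epsilon$, this contradicts that $x$ is a best response.

Finally, suppose that an arbitrary equilibrium has loss at most $\epsilon\eta/n$. We may assume $\pi_1\leq v^*$. By~\eqref{eq:gap}, each player chooses actions other than $a^*$ with frequency $O(\epsilon\eta/n)$. In each round, draw in advance one signal for every action that player $1$ might take. Player $2$'s memory agrees with the signals drawn for $a^*$, unless player $1$ has used another action in the last $n$ rounds. The latter happens with frequency $O(\epsilon\eta)$. Hence $\E_xf=O(\epsilon\eta)$ for the constant word $x=(a^*,\dots,a^*)$. By Lemma~\ref{lem:sensitive}, choosing $d$ with probability $\eta$ and $a^*$ otherwise earns at least $v^*+\kappa\eta-O(\sqrt\epsilon\,\eta)$. For small $\epsilon$, this exceeds $\pi_1$, a contradiction.
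\end{proof}

\subsection{Donation games}

To illustrate the results, let cooperation provide a benefit $b$ at a cost $c$, with $b>c>0$. Cooperation and defection are mistaken for each other with probability $\varepsilon\in(0,1/2)$. Against a reactive-$1$ strategy, one act of cooperation raises the expected benefit in the next round by at most $b(1-2\varepsilon)$. If this is less than $c$, there is no cooperation in any reactive-$1$ equilibrium. Equalizers face the same limit for every memory length. The following statement is a form of the known bounds for belief-free equilibria~\cite{EV,EHO}.

\begin{Prop}\label{prop:equalizer}
If a reactive-$n$ strategy gives every co-player the same payoff $v$, then
\[
\frac{c\varepsilon}{1-2\varepsilon}\leq v\leq b-c-\frac{c\varepsilon}{1-2\varepsilon}.
\]
\end{Prop}

\begin{proof}
Let $q(z)$ be the strategy's cooperation probability when each signal independently indicates cooperation with probability $z$. Considering co-players who cooperate independently with a fixed probability gives $b\,q(z)=v+c(z-\varepsilon)/(1-2\varepsilon)$ for $z\in[\varepsilon,1-\varepsilon]$. As $q$ is a polynomial, this holds for all $z$. The bounds follow from $q(0)\geq0$ and $q(1)\leq1$.
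\end{proof}

For example, let $b=2c$ and $\varepsilon=0.3$. Then no reactive-$1$ equilibrium sustains any cooperation, and no reactive-$n$ equalizer exists. By Theorem~\ref{thm:rate}, there are nevertheless symmetric reactive-$n$ equilibria with cooperation rate $1-O((n\log n)^{-1/2})$. The theorem applies equally to the three-action donation game of~\cite{LHG}, whether full or moderate cooperation is the unique efficient action.

\section{Discussion}

We have shown that in additive games with independent perception errors, a folk theorem requires neither a common calendar nor any memory of one's own actions. It suffices to respond to a long window of observations of the co-players. The indifference property of $S$-supporting equilibria carries over, once supports are understood as sets of sequences. The size of these sets is decisive. In the donation game, indifference between all sequences causes a loss that memory cannot reduce. Indifference between polynomially many words can be arranged at almost no cost. Restricting play to a few plans is also the principle behind review strategies~\cite{Mat}. Here, however, episodes are private and unsynchronised, and the errors themselves supply the randomness that organises them.

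Our theorems concern existence. The strategies are intricate, the constants may be large, and the equilibria are not strict. We make no claim that they emerge under social learning.

Several questions remain open. Equilibria that are not supporting might violate~\eqref{eq:budget}, and for them our bounds on the smallest loss differ by a factor of order $n$. Our proof also needs independent errors, since otherwise players learn about each other's signals without delay. Finally, in non-additive games the correct reimbursement depends on the player's own past actions, which a reactive strategy does not record.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:delay}]
For every round, draw in advance one signal of player $j$ for each action profile of the co-players. The draws for rounds $t-2m,\dots,t-m-1$ affect no action of $j$ before round $t-m+1$, and they affect the co-players only through $j$'s actions. They are therefore independent of $x$. Conditionally on $x$, the signals of these rounds have the law that defines $\E_x$.
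\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bits}]
Consider the sum modulo $2$ of a non-empty subset of $\ell$ consecutive bits. It is a linear form in the variables $\chi(y_s)$. Its coefficients are those of the product of $\sum_sh_sz^s$ with a non-zero polynomial over $\mathbb F_2$. Choose $h$ uniformly at random. The $C\ell$ coefficients that begin at the lowest degree of the second polynomial are an invertible triangular function of $h$. They are thus independent and fair. By Hoeffding's inequality, fewer than $C\ell/4$ of them are non-zero with probability at most $e^{-C\ell/8}$. For $C\geq8$, we have $2^\ell e^{-C\ell/8}<1$. Hence there is an $h$ for which each of these sums involves at least $C\ell/4$ signals.

Since all signals have positive probability, there is $\vartheta<1$ with $|\E(-1)^{\chi(y)}|\leq\vartheta$ for every action profile. After conditioning on at most $\ell$ signals, every non-trivial Fourier coefficient of the law of the $\ell$ bits has modulus at most $\vartheta^{C\ell/4-\ell}$. For large $C$, this is at most $4^{-\ell}$. By Fourier inversion, the probability of each of the $2^\ell$ outcomes differs from $2^{-\ell}$ by at most $4^{-\ell}$.
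\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:episodes}]
A word of $m$ actions is determined by the marks in an interval of length $m+H$, the plans they select, and the outcomes of the free moves. Marks are more than $L$ rounds apart, so there are $O(1)$ of them. This gives $|W_j|\leq L^{O(1)}$.

Now let the bits be independent and fair. A round is a candidate with some probability $q\in(1/(4L),1/(2L)]$. Two given rounds are both candidates with probability at most $q^2$, because the pattern $0\cdots01$ cannot overlap itself. Hence
\[
\frac1{2L}\geq w_0\geq q(1-Lq)\geq\frac1{8L}.
\]
An interval of $L$ rounds contains at most one mark, and so contains one with probability at least $1/8$. This event depends on at most $3L$ consecutive bits. The interval $(t-H,t]$ contains $R$ such intervals that depend on disjoint sets of bits. Thus $\rho\leq(7/8)^R$.

By stationarity, $w_l$ is the probability that a given round is a mark and the next $l$ rounds are not. Hence $w_l$ is non-increasing. The partial sums of $u_l^\sigma-\beta^\sigma$ are bounded, so summation by parts gives $\sum_{l<H}w_l(u^\sigma_l-\beta^\sigma)=O(w_0)=O(1/L)$.

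It remains to prove~\eqref{eq:ideal}. Under $\E_x$, the $\ell$ relevant bits are independent of the signals on which the rule is evaluated. By Lemma~\ref{lem:bits}, we may replace them by fair bits, at an error of at most $2^{-\ell}$. The position $s$ of the latest mark in $(t-H,t]$ depends only on bits with index above $t-H-2L$, whereas $\xi_s$ uses none of these. Given $s=t-l$, the number $\xi_s$ is therefore uniform on the multiples of $2^{-L}$ in $[0,1)$. Plan $1$ is then selected with probability $\E_{x^{(l)}}r+O(2^{-L})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
We first construct, for each $w\in W$, a function of the signals whose expectation is close to $\one_{x=w}$. An exactly unbiased estimate would be exponentially large. We therefore use a Chebyshev approximation of low degree, as in~\cite{NiS}. Let $k=\lceil m^{2/3}\rceil$, let $T_k$ be the Chebyshev polynomial of degree $k$, and put
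\[
q(u)=T_k\Big(\frac{m+1-2u}{m-1}\Big)\Big/\,T_k\Big(\frac{m+1}{m-1}\Big).
\]
The denominator is at least $\frac12\big(\frac{\sqrt m+1}{\sqrt m-1}\big)^k\geq\frac12e^{2k/\sqrt m}$. Thus $q(0)=1$, and $|q|\leq2\exp(-2m^{1/6})$ on $[1,m]$. Newton's formula gives $q(u)=\sum_{l\leq k}q_l\binom ul$, where $q_l$ is the $l$-th forward difference at zero. Since $|q|\leq1$ at $0,\dots,k$, we have $|q_l|\leq2^l$. With $D(x,w)$ the number of rounds in which $x$ and $w$ differ, we obtain
\[
q(D(x,w))=\sum_{I\subseteq\{1,\dots,m\},\ |I|\leq k}q_{|I|}\prod_{s\in I}\one_{x_s\neq w_s}.
\]
Replace each indicator by an unbiased estimate from the signal $y_s$, and call the resulting function $\psi_w$. By independence, $\E_x\psi_w=q(D(x,w))$. Each term of $\psi_w$ depends on at most $k\leq\ell$ signals. If $K$ bounds the estimates, the maximum norms of the terms sum to at most
\[
\Lambda=\sum_{l\leq k}(2Km)^l=e^{o(L)}.
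\]

Let $\mathcal E$ be the event that the current round $t$ is a mark and $\xi_t<1/L$. Since $r\geq1/L$, the player makes a free move on $\mathcal E$. The event depends only on $\ell$ consecutive bits, and for fair bits it has probability $p_0\geq1/(8L^2)$. We apply the conditional statement of Lemma~\ref{lem:bits} to each term of $\psi_w$. This yields
\[
\big|\E_x[\one_{\mathcal E}\psi_w]-p_0\,\E_x\psi_w\big|\leq2^{-\ell}\Lambda.
\]
Put $\Phi_w(x)=\E_x[\one_{\mathcal E}\psi_w]/p_0$. As $|W|$ is polynomial in $L$, for large $L$ we have
\begin{equation}\label{eq:peak}
|\Phi_w(x)-\one_{x=w}|\leq\frac1{2L|W|}\qquad\text{for all }x\in A_{-j}^m\text{ and }w\in W.
\end{equation}
The matrix $(\Phi_w(x))_{x,w\in W}$ thus differs from the identity by at most $1/2$ in the maximum row sum norm. Consequently, there are vectors $\theta_w\in\R^{A_j}$ with $\|\theta_w\|_\infty\leq2\zeta$ and $\sum_w\Phi_w(x)\theta_w=z(x)$ for all $x\in W$. Each $\theta_w$ is a linear combination of the $z(x)$, so its coordinates sum to zero. Define
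\[
p'=p+\frac{\one_{\mathcal E}}{p_0}\sum_{w\in W}\psi_w\theta_w .
\]
The change has norm at most $16L^2|W|\Lambda\zeta$, which tends to zero because $\zeta$ is negligible. On $\mathcal E$, the distribution $p$ is uniform, so $p'$ is a positive probability vector there. Finally, $\E_x\,p'-\E_x\,p=\sum_w\Phi_w(x)\theta_w$. This equals $z(x)$ on $W$, and by~\eqref{eq:peak} it has norm at most $\zeta/L$ elsewhere.
\end{proof}

\begin{proof}[Proof of the second claim of Theorem~\ref{thm:folk}]
Let $\delta<1$ be the discount factor. Payoffs, frequencies and averages now refer to the weights $(1-\delta)\delta^{t-1}$ on rounds $t\geq1$. Each player draws the initial memory as if everyone had played $d$ in all rounds $t\leq0$. With this fictitious past, Lemma~\ref{lem:delay} holds for all $t\geq1$. We enlarge $W_k$ by all words in which an initial segment is replaced by $d_k$. The enlarged set has polynomial size and contains every word of a conforming player. The function $G_k$ still vanishes on its blocks, because the replacement does not raise costs.

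In~\eqref{eq:target}, each $f_j(x^{(l)})$ is a constant plus a linear combination of costs $c_k$ of single actions and of values $G_k$ of blocks. If the last action in such a term lies $l'$ rounds before the current round, we multiply the term by $\delta^{-l'}$. Both $c_k$ and $G_k$ vanish on the fictitious past. Hence the discounted average of the modified term is exactly $c_k(\alpha_k)$ or $\av{G_k}$, respectively, where $\av{G_k}$ refers to the block ending in the current round.

For fixed $L$ and all $\delta$ sufficiently close to one, these factors change $F_j$ by at most $\zeta^2$. The proof of Proposition~\ref{prop:implement} therefore applies to the modified $F_j$ and gives~\eqref{eq:freq} for discounted averages. Here $\nu_j$ is the discounted frequency of rounds in which the word that $j$ responds to lies outside $W_{-j}$. Step~4 then yields~\eqref{eq:payoff} as before, and $\nu=\av{G_i}=0$ if player $i$ conforms.
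\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:penalty}]
\emph{A test on $L$ signals.}
Let $z$ be an unbiased estimate of $\one_{a\neq a^*}$, with $|z|\leq K$. Put
\[
\theta=\sqrt{\frac{\log L}{160K^2L}},\qquad u_0=\frac{\kappa}{\tau\theta L},\qquad U=u_0\prod_{t=1}^L\big(1+\theta z(y_t)\big),\qquad\phi=\min\{U,1\}.
\]
Let $\lambda=2\tau\,\E_{(a^*,\dots,a^*)}\phi$. Then $0\leq\lambda\leq2\tau u_0=O((L\log L)^{-1/2})$.

Let $x\in A^L$ contain $k$ actions other than $a^*$. Then $\E_xU=u_0(1+\theta)^k\geq u$, where $u=u_0+\kappa k/(\tau L)$. The ratio $U/\E_xU$ is a product of independent factors $1+\xi$ with $\E\xi=0$ and $|\xi|\leq2K\theta\leq1$. Its third moment is therefore at most $(1+16K^2\theta^2)^L\leq L^{1/10}$. With $V=uU/\E_xU\leq U$, we have $\phi\geq\min\{V,1\}\geq V-V^3$. Hence $\E_x\phi\geq u-L^{1/10}u^3$. For $1\leq k\leq L^{3/4}$,
\[
L^{1/10}u^3=O\big(L^{1/10}(L^{-3/2}+L^{-1/2}k/L)\big)=o(k/L).
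\]
Thus $\E_x\phi\geq u_0+\kappa k/(2\tau L)$ for large $L$, and
\begin{equation}\label{eq:small}
2\tau\,\E_x\phi\geq\lambda+\kappa k/L\qquad\text{for }0\leq k\leq L^{3/4},
\end{equation}
with equality at $k=0$. For $k>L^{3/4}$, we use $\log U\geq\theta\sum_tz(y_t)-O(\log L)$. The right-hand side is positive if $\sum_tz(y_t)\geq k/2$. By Hoeffding's inequality,
\begin{equation}\label{eq:large}
\E_x\one_{\phi<1}\leq\exp\big(-k^2/(8K^2L)\big)\qquad\text{for }k>L^{3/4}.
\end{equation}

\emph{Comparison with a linear penalty.}
Let $S$ be the average over the $L$ signals of an unbiased estimate of the saving $\kappa-c(a)$. Then $\E_xS\leq\kappa k/L$. Define
\[
J=\one_{S\geq\tau},\qquad \Gamma=(1-J)(2\tau\phi-\lambda-S).
\]
We claim that, up to negligible errors, $\E_x\Gamma\geq0$ for all $x$, and $\E_x\Gamma=0$ if $k=0$.

If $\kappa k/L\leq\tau/2$, then $J=0$ except with negligible probability. So $\E_x\Gamma$ equals $2\tau\E_x\phi-\lambda-\E_xS$ up to a negligible error. This expression is zero for $k=0$. It is non-negative for $k\leq L^{3/4}$ by~\eqref{eq:small}, and at least $3\tau/2-o(1)$ for larger $k$ by~\eqref{eq:large}. If instead $\kappa k/L>\tau/2$, then $\phi=1$ except with negligible probability, by~\eqref{eq:large}. When $\phi=1$, we have $\Gamma\geq(1-J)(\tau-\lambda)\geq0$. This proves the claim.

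\emph{Switching off the test near episodes.}
Split the $3L$ signals into thirds. Evaluate $S$, $J$, $\phi$ and $\Gamma$ on the middle third, and let $J^-$ and $J^+$ be the values of $J$ on the outer thirds. Put
\[
\tilde P=\lambda+S+(1-J^-)(1-J^+)\,\Gamma+\frac\tau2\,(J^-+J^+-2J),
\]
and let $P$ be the truncation of $\tilde P$ to $[0,\kappa+3\tau]$. Define $M(x)=\E_x[S+\frac\tau2(J^-+J^+-2J)]$. The functions $\E_xJ^-$, $\E_xJ$ and $\E_xJ^+$ are time shifts of each other. Hence $\av M=\kappa-c(\alpha)$. Since the thirds are independent,
\begin{equation}\label{eq:remainder}
\E_xP-\lambda-M(x)=\E_x[P-\tilde P]+\E_x[1-J^-]\;\E_x[1-J^+]\;\E_x\Gamma .
\end{equation}
We show that, up to negligible errors, both terms on the right are non-negative for all $x$ and zero for regular $x$.

Consider the first term, and note that $\tilde P=O(1)$. If $J^-=J=J^+=0$, then $\tilde P=2\tau\phi\in[0,2\tau]$. Otherwise $\tilde P\leq\lambda+S+\tau$. The upper truncation thus requires $S>\kappa+\tau$, which has negligible probability for every $x$. The lower truncation can only raise the mean. Moreover, if $J=1$, then $\tilde P\geq S-\tau\geq0$. If $J=0$ and $J^-+J^+\geq1$, then $\tilde P\geq S+\tau/2$. The lower truncation thus requires $S<-\tau/2$. Each third of a regular block contains only $a^*$, $d$ and at most one free move, so $\E_xS\geq-O(1/L)$. On regular blocks, the lower truncation therefore also has negligible probability.

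For the second term, the lower bound follows from the claim above. So does its vanishing when the middle third consists of $a^*$ only. In any other regular block, the middle third meets an episode of plan $1$. Such an episode consists of a free move followed by at least $L$ actions $d$. It either lies within the block or covers an outer third and a round of the middle third. In both cases the block contains at least $L$ actions $d$. In one of the thirds, the mean saving is then at least $\kappa/3-O(1/L)\geq2\tau$. The corresponding indicator $J^-$, $J$ or $J^+$ equals one except with negligible probability, which makes the second term negligible.

It remains to define $G$ as zero on regular blocks, and as the positive part of~\eqref{eq:remainder} on all other blocks.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sensitive}]
Fix $x$. The likelihood ratio of the signals generated by the randomly perturbed word, relative to those generated by $x$, is
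\[
\Lambda=\prod_{t=1}^n(1+\eta\xi_t),\qquad \xi_t=\frac{Q(d,y_t)}{Q(x_t,y_t)}-1.
\]
Under $\E_x$, the $\xi_t$ are independent, bounded and centred. Put $q=\log n$. Since $q\eta\to0$, Taylor's formula gives $\E_x(1+\eta\xi_t)^q\leq1+O(q^2\eta^2)$. Hence $(\E_x\Lambda^q)^{1/q}\leq\exp(O(q\eta^2n))=O(1)$. H\"older's inequality and $0\leq f\leq1$ yield $\E_x[f\Lambda]=O\big((\E_xf)^{1-1/q}\big)$. Averaging over $x$ with Jensen's inequality, we obtain
\[
\E[\E_{x'}f]=O\big((\epsilon\eta)^{1-1/q}\big).
\]
For $q\geq2$ we have $\epsilon^{1-1/q}\leq\sqrt\epsilon$, and $\eta^{-1/q}\leq n^{1/q}=e$. This proves the lemma.
\end{proof}

\end{document}
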